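# Bounded Exceptions and Near-Linear Time: The Global Minimizer in Optimally-Transported GMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimally-transported GMM (OTGMM) estimator of Schennach and Starck (2026) is the global minimizer of a nonconvex problem with one unknown per observation. Kato (2026) shows that the published reduction to finitely many equations and the published algorithm can both miss this minimizer. We characterize and compute it for smooth moment functions on a box, with no convexity or small-error condition. The problem is NP-hard already for two fixed quadratic moments. For i.i.d. data with a bounded density, however, a rank condition implies that every adjusted value globally minimizes its own Lagrangian term, apart from exceptions whose expected number is bounded in $n$. The probability that an exception occurs can be close to one. Under additional identification and regularity conditions, a branch-and-bound algorithm finds the global minimizer to any accuracy $\varepsilon$ with $O_p(n\,\mathrm{polylog}(n/\varepsilon))$ one-observation minimizations. For polynomial moments, a bound of the same form holds for arithmetic operations.

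## 1 Introduction

Schennach and Starck (2026) introduce OTGMM for moment models that the observed data do not satisfy. The estimator picks a parameter $\theta$ and moves each observation $x_i$ to a point $z_i$, using the least mean squared displacement for which the sample moments vanish. This is a nonconvex problem whose dimension grows with the sample size $n$. The original study handles it in two ways. Its Theorem 4 replaces the problem by equations in $\theta$ and a multiplier $\lambda$, and its Algorithm 1 iterates on the first-order conditions.

Kato (2026) shows that neither device need produce the global minimizer. The repair of Theorem 4 in that study assumes that feasible values $z_i$ can be chosen to minimize their own Lagrangian terms, and it leaves the global minimization over $\theta$ open. Two questions therefore remain for general nonlinear moments. Does the global minimizer have a description of bounded dimension? Can it be computed efficiently? We show that both answers are positive for continuously distributed data, under misspecification of any size.

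### 1.1 Two Obstacles

The first obstacle is computational. For one fixed model with two quadratic moments and no parameter, computing the minimum transport cost is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no repair of Theorem 4 or Algorithm 1 gives an efficient method for every data set.

The second obstacle persists for random data. Kato's sufficient condition can fail with a limiting probability arbitrarily close to one. Replacing the selection rule of Theorem 4 by global minimization of each Lagrangian term therefore does not give the OTGMM estimator.

### 1.2 Main Results

Our Theorem 4.1 shows that this replacement fails for very few observations. At the global minimizer, the expected number of values $z_i$ that do not globally minimize their Lagrangian terms is bounded uniformly in $n$. The Lagrangian terms may have any number of local minima, degenerate or not, and the population transport map may be discontinuous.

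The proof compares two quantities of the same order. If one adjusted value is moved a distance $s$, the other observations can restore the moment conditions at a second-order loss of $O(s^2/n)$ in total cost. On the other hand, randomness of $x_i$ alone makes every such move cost at least $\kappa_is^2/2$, where $\Pr(\kappa_i<t)=O(t)$. An observation can thus be exceptional only when $\kappa_i=O(1/n)$, which has probability $O(1/n)$.

Our Theorem 4.3 turns this into an algorithm. It solves concave problems in $\lambda$ and subdivides the range of $z_i$ only when an observable test implies $\kappa_i=O(1/n)$. It therefore branches on $O_p(1)$ observations at every accuracy. The search over $\theta$ is controlled by our Theorem 4.2, a quadratic lower bound for the sample objective with no additive remainder. The total work is linear in $n$ up to logarithmic factors.

### 1.3 Organization

Section 2 states the problem and the assumptions. Section 3 gives the two counterexamples. Section 4 presents the main results and relates them to earlier work, and Section 5 concludes. The appendices contain the proofs of the main results.

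## 2 OTGMM and the Assumptions Used Here

### 2.1 Setup

Let $\mathcal X\subset\mathbb R^{d_x}$ and $\Theta\subset\mathbb R^{d_\theta}$ be compact boxes with nonempty interior. The case $d_\theta=0$ is the problem at a given parameter value. An observation consists of an adjustable part $x_i\in\mathcal X$ and a possibly absent part $w_i$ that is held fixed. The support $\mathcal W$ of $w_i$ is a compact subset of a Euclidean space. The moment function $g(z,w,\theta)$ takes values in $\mathbb R^{d_g}$, and $H=\partial_{z^\top}g$. A subscript $i$ indicates evaluation at the $i$th observation, and $\widehat{\mathbb E}$ denotes a sample average.

For an *allocation* $\mathbf z=(z_1,\dots,z_n)\in\mathcal X^n$, define
$$V(\mathbf z)=\tfrac12\widehat{\mathbb E}\|z-x\|^2,\qquad \bar g(\mathbf z,\theta)=\widehat{\mathbb E}[g(z,w,\theta)].$$
The pair $(\theta,\mathbf z)$ is *feasible* if $\bar g(\mathbf z,\theta)=0$. The OTGMM problem is
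$$\widehat Q_*=\min_{\theta\in\Theta}\widehat Q(\theta),\qquad \widehat Q(\theta)=\min\{V(\mathbf z):\bar g(\mathbf z,\theta)=0\},\tag{1}$$
and $(\widehat\theta,\widehat{\mathbf z})$ denotes a global minimizer. The population values $Q(\theta)$ and $Q_*$ are defined in the same way, by minimizing over laws $\nu$ of $(z,x,w)$ with the given marginal for $(x,w)$. By compactness, each minimum is attained if its constraint set is nonempty. Otherwise it is $+\infty$.

The Lagrangian term of observation $i$ is
$$\ell_i(z;\theta,\lambda)=\tfrac12\|z-x_i\|^2-\lambda^\top g_i(z,\theta).$$
Let $D(z)$ be the diagonal matrix whose $k$th entry is the distance from $z_k$ to the nearer endpoint of the $k$th side of $\mathcal X$. A *multiplier* for $(\theta,\mathbf z)$ is a vector $\lambda$ such that
$$D(z_i)\big(z_i-x_i-H_i(z_i,\theta)^\top\lambda\big)=0,\qquad i=1,\dots,n.\tag{2}$$
This is the usual first-order condition in the coordinates that are not at an endpoint.

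### 2.2 Assumptions

**Assumption 1.** The pairs $(x_i,w_i)$ are i.i.d., and $x$ has a conditional density $p(x\mid w)\le\bar p<\infty$. The function $g$ and its derivatives in $(z,\theta)$ up to order three are continuous in $(z,w,\theta)$, for $(z,\theta)$ in a neighborhood of $\mathcal X\times\Theta$.

**Assumption 2.** We have $Q_*<\infty$, and $\mathbb E_\nu[HDH^\top]$ is positive definite at every population minimizer $(\theta,\nu)$.

Under correct specification, Assumption 2 is the condition of the original study that $\mathbb E[HH^\top]$ has full rank.

The last assumption is used only for the search over $\theta$. Let $\theta_0$ minimize $Q$. Appendix B.1 shows that, under Assumptions 1 and 2, the optimal law $\nu_0$ at $\theta_0$ and its multiplier $\lambda_0$ are unique. Write $\eta=(\theta,\lambda)$, $\eta_0=(\theta_0,\lambda_0)$, and $\psi_\eta(z,w)=\lambda^\top g(z,w,\theta)$. Define
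$$G=\mathbb E_{\nu_0}[\partial_{\theta^\top}g(z,w,\theta_0)],\qquad \Gamma(z,w)=\partial_z\partial_{\eta^\top}\psi_\eta(z,w)\big|_{\eta=\eta_0}.$$

**Assumption 3.**

1. The point $\theta_0$ is interior, and $Q(\theta)\ge Q_*+c_0\|\theta-\theta_0\|^2$ on $\Theta$ for some $c_0>0$.
2. The density $p$ is lower semicontinuous on $\operatorname{int}\mathcal X\times\mathcal W$.
3. If $a=(a_\theta,a_\lambda)\ne0$ satisfies $\Gamma a=0$ $\nu_0$-almost surely on $\{z\in\operatorname{int}\mathcal X\}$, then $\Gamma a=0$ on all of $\mathcal X\times\mathcal W$ and $Ga_\theta\neq0$.

Part 3 is vacuous when $\mathbb E_{\nu_0}[\Gamma^\top\Gamma\,1\{z\in\operatorname{int}\mathcal X\}]$ is nonsingular. This is the case in Kato's counterexample to Theorems 5 and 6 (Kato, 2026, Appendix B), which satisfies all three assumptions.

Part 3 also holds if $g$ is real analytic in $(z,\theta)$, $G$ has full column rank, and $\nu_0(z\in\operatorname{int}\mathcal X\mid w)>0$ almost surely. Indeed, for interior $z$ the first-order condition makes $x$ a Lipschitz function of $z$. The interior part of the conditional law of $z$ therefore has a density, and an analytic function that vanishes on a set of positive measure vanishes identically.

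## 3 Two Counterexamples

Let $d_\theta=0$, $\mathcal X=[0,1]^3$, $z=(u,v,t)$, and $x=(x_u,x_v,x_t)$. We use the two models
$$g^{\rm I}(z)=\begin{pmatrix}4u(1-u)+t-\frac12\\(2u-1)v\end{pmatrix},\qquad g^{\rm II}(z)=\begin{pmatrix}4u(1-u)+t-\frac12\\u+v-1\end{pmatrix}.$$
For $\omega\in(0,1/2]$, let $\mu_\omega$ be the law with independent coordinates under which $x_u$ and $x_v$ are uniform on $[(1-\omega)/2,(1+\omega)/2]$ and $x_t$ is uniform on $[3/4,1]$.

Both models satisfy Assumptions 1 and 2 under $\mu_\omega$. At $\lambda=(-3/8,0)$, the Lagrangian term has the almost surely unique minimizer $z=(1\{x_u>1/2\},x_v,x_t-3/8)$. This map satisfies the population moment conditions, so it is the unique population solution. The matrix in Assumption 2 is diagonal with positive entries.

### 3.1 Hardness for Arbitrary Data

**Proposition 3.1 (NP-hardness).** *Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $\widehat Q_*$ for $g^{\rm I}$ to within $\varepsilon$, for all rational data, in time polynomial in the input length and $\log(1/\varepsilon)$.*

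*Proof.* We reduce from Partition (Karp, 1972). Given positive integers $k_1,\dots,k_n$ with sum $k$, set $x_i=(1/2,k_i/k,3/4)$. For a feasible allocation, let $P=\widehat{\mathbb E}[u(1-u)]$. The first coordinate costs $1/8-P/2$. The first moment condition and Jensen's inequality show that the third costs at least $(1/4+4P)^2/2\ge1/32+P$. Hence
$$V(\mathbf z)\ge\tfrac5{32}+\tfrac12P+\tfrac12\widehat{\mathbb E}[(v-x_v)^2].$$
If a partition exists, the value $5/32$ is attained with $u_i\in\{0,1\}$, $v_i=k_i/k$, and $t_i=1/2$.

Conversely, suppose that $V(\mathbf z)\le5/32+\varepsilon$ with $\varepsilon=(11nk)^{-2}$. Let $s_i\in\{-1,1\}$ be a sign of $2u_i-1$. Since $|s_i-(2u_i-1)|\le4u_i(1-u_i)$, the second moment condition gives
$$\frac{|\sum_is_ik_i|}{nk}\le4P+\widehat{\mathbb E}|v-x_v|\le8\varepsilon+\sqrt{2\varepsilon}<\frac1{nk}.$$
The integer $\sum_is_ik_i$ is then zero. Computing $\widehat Q_*$ to within $\varepsilon/3$ therefore decides Partition. ∎

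### 3.2 Failure of Termwise Minimization for Random Data

Let $\mathcal Z_n$ be the event that, for some $\lambda$ and some feasible allocation, every $z_i$ minimizes $\ell_i$. Proposition 6.3 of Kato (2026) applies only on this event.

**Proposition 3.2 (Exceptions occur).** *For $g^{\rm II}$ and data drawn from $\mu_\omega$, we have $\limsup_n\Pr(\mathcal Z_n)\le\omega/(1+\omega)$.*

*Proof.* On $\mathcal Z_n$, the values $t_i$ and $v_i$ are the projections of $x_{t,i}+\lambda_1$ and $x_{v,i}+\lambda_2$ onto $[0,1]$. The first moment condition requires $\widehat{\mathbb E}[t]\le1/2$, so $\lambda_1\le-1/4$. Then $\ell_i$ is strictly concave in $u$, and $u_i=1\{x_{u,i}+\lambda_2>1/2\}$ apart from at most one tie. The second moment condition forces $|\lambda_2|\le\omega/2$, so $v_i=x_{v,i}+\lambda_2$. Thus $1-\widehat{\mathbb E}[x_v]$ lies in the closure $\mathcal R_n$ of the range of
$$f_n(s)=s+\widehat{\mathbb E}\,1\{x_u>1/2-s\}.$$

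This function is increasing and has slope one between its jumps. Uniformly for bounded $s$,
$$\sqrt n\big(f_n(s/\sqrt n)-1/2\big)=Z_n+(1+1/\omega)s+o_p(1),\qquad Z_n=O_p(1).$$
Hence $\sqrt n(\mathcal R_n-1/2)$ occupies a fraction $\omega/(1+\omega)+o_p(1)$ of every fixed interval. The variable $\sqrt n(1/2-\widehat{\mathbb E}[x_v])$ is independent of $\mathcal R_n$, and its density converges in $L^1$ to a normal density by the local limit theorem. Approximating that density by step functions proves the claim. ∎

## 4 Main Results

### 4.1 Characterization of the Global Minimizer

**Theorem 4.1 (Boundedly many exceptions).** *Under Assumptions 1 and 2, there are a constant $C$ and random sets $\mathcal S_n\subset\{1,\dots,n\}$ with*
$$\sup_n\mathbb E|\mathcal S_n|\le C$$
*such that the following statements hold with probability at least $1-Ce^{-n/C}$. Problem (1) is feasible, and all its global minimizers have the same allocation $\widehat{\mathbf z}$. Each global minimizer has a unique multiplier $\widehat\lambda$, and*
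$$\operatorname*{arg\,min}_{z\in\mathcal X}\ell_i(z;\widehat\theta,\widehat\lambda)=\{\widehat z_i\}\qquad\text{for every }i\notin\mathcal S_n.\tag{3}$$

The global minimizer is thus determined by $\widehat\theta$, $\widehat\lambda$, and $O_p(1)$ exceptional values. Proposition 3.2 shows that $O_p(1)$ cannot be improved to $o_p(1)$.

The theorem also shows what survives of Theorem 4 in the original study. Form the modified moments $(\partial_\theta g^\top\lambda,\,g)$ at a global minimizer of $\ell_i$ instead of at the stationary point nearest to $x_i$. If $\widehat\theta$ is interior, the first-order conditions and (3) show that their sample average at $(\widehat\theta,\widehat\lambda)$ is $O(|\mathcal S_n|/n)=O_p(1/n)$.

### 4.2 Growth of the Sample Objective in the Parameter

A quadratic approximation with an $o_p(1/n)$ remainder allows many nearly tied local minima. The next bound has no remainder, so it applies at every numerical scale.

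**Theorem 4.2 (Exact quadratic growth).** *Under Assumptions 1–3, there are random variables $\rho_n\in(0,1]$ with $1/\rho_n=O_p(\log^2n)$ such that, with probability approaching one,*
$$\widehat Q(\theta)\ge\widehat Q_*+\rho_n\|\theta-\widehat\theta\|^2\qquad\text{for every }\theta\in\Theta.\tag{4}$$

### 4.3 Global Minimization in Near-Linear Time

An *elementary step* is an arithmetic operation or comparison on real numbers, an evaluation of $g$, or a *one-observation minimization*. The last means minimizing one function $\ell_i(\cdot;\theta,\lambda)$ over a box in $\mathcal X$ to a prescribed accuracy. It is the counterpart of evaluating the selection rule in Theorem 4 of the original study.

A *mixed allocation* $\pi=(\pi_1,\dots,\pi_n)$ consists of probability measures on $\mathcal X$. We extend $V$ and $\bar g$ to mixed allocations by linearity. Fix $K\ge2$. For a product $B=B_1\times\dots\times B_n$ of boxes in $\mathcal X$, the minimax theorem gives
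$$R(\theta,B):=\max_{\|\lambda\|_\infty\le K}\frac1n\sum_i\min_{z\in B_i}\ell_i(z;\theta,\lambda)=\min_{\pi\text{ on }B}\big\{V(\pi)+K\|\bar g(\pi,\theta)\|_1\big\}.\tag{5}$$

A *trial* at $(\theta,B)$ with width $h$ computes a mixed allocation on $B$ whose objective value $F$ in (5) is at most $R(\theta,B)+h^4$. Each $\pi_i$ has at most $d_g+2$ atoms, and all but $d_g+1$ of them are point masses. Lemma C.1 shows how to do this.

An atom is *heavy* if its weight is at least $h^2$. The *spread* $\sigma$ of the trial is the largest distance between two heavy atoms of the same $\pi_i$. A *rounding* selects one heavy atom for each $i$.

Let $\mathcal P_\Theta(t)$ and $\mathcal P_{\mathcal X}(t)$ be the coarsest dyadic partitions of $\Theta$ and $\mathcal X$ into congruent closed boxes of diameter at most $t$. Given a set $S$ of indices, a *cell* of width $h$ is a product $A\times B$ with
$$A\in\mathcal P_\Theta(h),\qquad B_i\in\mathcal P_{\mathcal X}(nh)\ \ (i\in S),\qquad B_i=\mathcal X\ \ (i\notin S).$$

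**Algorithm A** (inputs $K$ and $\varepsilon$). Begin with $S=\emptyset$.

1. Set $h=1/K$ and list all cells of width $h$.
2. For each listed cell $A\times B$ and each vertex $\theta$ of $A$, run a trial at $(\theta,B)$. Let $F_{\min}$ be the smallest value obtained. Keep the trials with $F\le F_{\min}+Kh^2$.
3. If a kept trial satisfies
$$\sigma^2/n^2>F-F_{\min}+h^2,\tag{6}$$
add to $S$ one index at which its spread is attained, and return to Step 1.
4. If $h\le\varepsilon/n^2$, output $\theta$ and a rounding from a trial with value $F_{\min}$. Otherwise, list the cells of width $h/2$ inside the cells that have a kept trial, halve $h$, and return to Step 2.

Condition (6) implies $\sigma>nh$, so the added index is new. The algorithm therefore always terminates.

**Theorem 4.3 (Global minimization in near-linear time).** *Suppose that Assumptions 1 and 2 hold and that either $d_\theta=0$ or Assumption 3 holds. There are a constant $K_0$ and random variables $Y_n=O_p(1)$ such that, with probability approaching one, (1) has a unique global minimizer and the following statements hold simultaneously for all $K\ge K_0$ and $\varepsilon\in(0,1)$.*

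1. *The output of Algorithm A satisfies $\|\theta-\widehat\theta\|\le\varepsilon$ and $\max_i\|z_i-\widehat z_i\|\le\varepsilon$.*
2. *The set $S$ is always contained in the set $\mathcal S_n$ of Theorem 4.1.*
3. *The number of elementary steps is at most*
$$K^{Y_n}\,n\,(\log n)^{d_\theta}\log^2(n/\varepsilon).\tag{7}$$

*If $g$ is a polynomial, then (7), with one more factor $\log(n/\varepsilon)$, bounds the total number of arithmetic operations and comparisons.*

For fixed $K\ge K_0$, the first factor in (7) is $O_p(1)$. The choice $K=2+\log n$ requires no knowledge of the distribution and makes that factor $n^{o_p(1)}$. In particular, the NP-hard model $g^{\rm I}$ is solved in near-linear time when the data are drawn from $\mu_\omega$.

### 4.4 Relation to Separable Nonconvex Optimization

If observations may be split, (1) becomes the Wasserstein projection of Blanchet, Kang, and Murthy (2019), whose dual underlies (5). Lin et al. (2024) study computation for the associated tests. Splitting makes the problem convex at each $\theta$, but Proposition 3.2 shows that it changes the solution.

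The Shapley–Folkman lemma bounds the gap between a separable problem and its convex relaxation (Aubin and Ekeland, 1976). Udell and Boyd (2016) and Dubois-Taine and d'Aspremont (2024) construct points that meet such bounds. Smoothness reduces the gap (Bonnans et al., 2023; Dey and Xu, 2026), and our Lemma C.2 is an estimate of that kind. The accuracy of these methods is limited by the gap, whereas Theorem 4.3 reaches every accuracy.

The closest exact results concern integer programs with random data. They include Dyer and Frieze (1989) and the knapsack core algorithms of Beier and Vöcking (2004), from which we take the idea of searching over a small set of undecided items. Dey, Dubey, and Molinaro (2020) show that branch-and-bound builds a tree of polynomial size for uniformly random binary programs with a fixed number of constraints. Our variables are continuous, the constraints are nonlinear equalities with a common parameter, and the search involves only $O_p(1)$ observations.

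Lemma A.4 is a continuous form of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987), which Beier and Vöcking (2006) use in smoothed analysis. Its proof is the classical contact-set argument behind Jensen's lemma (Crandall, Ishii, and Lions, 1992, Lemma A.3). The new step is to apply it to one observation at a time and to match its scale with the cost of restoring feasibility.

## 5 Conclusion

The OTGMM problem is NP-hard, and even for random data its solution need not minimize every Lagrangian term. With a bounded density, the expected number of exceptions is bounded, and the global minimizer can be computed in near-linear time. Neither conclusion requires convexity or small errors.

The results require a compact range for the adjusted values. Some restriction is needed, because on an unbounded range the population problem may have no solution (Kato, 2026, Section 7.1). The running-time bound holds in probability and for fixed dimensions, and its constants grow exponentially with those dimensions. We have not studied numerical performance.

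## Appendix A. Proof of Theorem 4.1

In all appendices, $c$ and $C$ are positive constants that may change from line to line. They depend on the model and the distribution, but not on $n$, $K$, or $\varepsilon$. We take $n$ larger than such a constant. For a mixed allocation, define
$$M(\pi,\theta)=\frac1n\sum_i\int H_i(z,\theta)D(z)H_i(z,\theta)^\top\,d\pi_i(z).$$
We repeatedly use the fact that a feasible pair satisfies $V(\mathbf z)=n^{-1}\sum_i\ell_i(z_i;\theta,\lambda)$ for every $\lambda$.

### A.1 Restoring Feasibility

**Lemma A.1.** *For each $m>0$, there are $\alpha>0$ and $C$ with the following property. Suppose that $M(\mathbf z,\theta)\succeq mI$, that $J$ contains at most $\alpha n$ indices, and that $\vartheta\in\Theta$ satisfies*
$$r:=\|\bar g(\mathbf z,\theta)\|+\|\vartheta-\theta\|\le\alpha.$$
*Then there is $b\in\mathbb R^{d_g}$ with $\|b\|\le Cr$ such that the vectors*
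$$v_i=1\{i\notin J\}\,D(z_i)H_i(z_i,\theta)^\top b$$
*satisfy $z_i\pm v_i\in\mathcal X$ and $\bar g(\mathbf z+\mathbf v,\vartheta)=0$.*

*Proof.* By the definition of $D$, the inclusions hold whenever $\|b\|\le c$. Choose $\alpha$ so that deleting $\alpha n$ terms changes any matrix $M(\pi,\theta)$ by at most $m/2$ in operator norm. The matrix $M_J$ obtained by deleting the terms in $J$ then satisfies $M_J\succeq(m/2)I$.

The map $\Phi(b)=\bar g(\mathbf z+\mathbf v(b),\vartheta)$ has $\|\Phi(0)\|\le Cr$ and Jacobian $M_J+O(\|b\|+r)$. For small $\alpha$, the map $b\mapsto b-M_J^{-1}\Phi(b)$ has Lipschitz constant at most $1/2$ on the ball of radius $4\|\Phi(0)\|/m$ and maps that ball into itself. Its fixed point is a zero of $\Phi$. ∎

**Lemma A.2.** *Fix a population minimizer $(\theta_0,\nu_0)$. There are $\gamma,m>0$ and events $\mathcal E_n$ with $\Pr(\mathcal E_n^c)\le Ce^{-n/C}$ on which $\widehat Q(\theta_0)\le Q_*+\gamma/4$ and, for every $(\theta,\pi)$,*
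$$V(\pi)\le Q_*+\gamma,\quad\|\bar g(\pi,\theta)\|\le\gamma\quad\Longrightarrow\quad M(\pi,\theta)\succeq2mI.\tag{8}$$

*Proof.* For some $\gamma,m>0$, the analogue of (8) holds for all laws $\nu$ whose $(x,w)$-marginal lies in a suitable weak neighborhood of the true marginal. Otherwise, there would be a sequence of violations with $\gamma,m\to0$ and shrinking neighborhoods. By compactness, a subsequence would converge to a population minimizer with a singular matrix, contrary to Assumption 2. The neighborhood can be defined by finitely many bounded test functions. Hoeffding's inequality therefore gives (8) outside an event of exponentially small probability.

Next, draw $z_i$ from the conditional law of $\nu_0$ given $(x_i,w_i)$. For fixed $\gamma_1\le\gamma$, Hoeffding's inequality gives $V(\mathbf z)\le Q_*+\gamma_1$ and $\|\bar g(\mathbf z,\theta_0)\|\le\gamma_1$ outside another such event. For small $\gamma_1$, Lemma A.1 then gives $\widehat Q(\theta_0)\le Q_*+C\gamma_1\le Q_*+\gamma/4$. ∎

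From now on, $\alpha$ is the constant of Lemma A.1 for this $m$.

**Lemma A.3.** *On $\mathcal E_n$, let $\mathbf z$ attain $\widehat Q(\theta)\le Q_*+\gamma$. Then $(\theta,\mathbf z)$ has a unique multiplier $\lambda$, and $\|\lambda\|\le C$. For every $i$ and $y\in\mathcal X$, some allocation feasible at $\theta$ has $i$th entry $y$ and cost at most*
$$\widehat Q(\theta)+\frac1n\Big[\ell_i(y;\theta,\lambda)-\ell_i(z_i;\theta,\lambda)+\frac{C_1}n\|y-z_i\|^2\Big],\tag{9}$$
*where $C_1$ is a constant. In particular,*
$$\ell_i(y;\theta,\lambda)-\ell_i(z_i;\theta,\lambda)\ge-\frac{C_1}n\|y-z_i\|^2.\tag{10}$$

*Proof.* By (8), the constraints have full rank with respect to the coordinates that are not at an endpoint. The Lagrange multiplier theorem gives (2). Multiplying (2) by $H_i$ and averaging gives $M\lambda=\widehat{\mathbb E}[HD(z-x)]$, so $\lambda$ is unique and bounded.

Replace $z_i$ by $y$. The moment residual is at most $C\|y-z_i\|/n$, and $M\succeq mI$ still holds. Apply Lemma A.1 with $J=\{i\}$ and $\vartheta=\theta$. For $j\ne i$, condition (2) makes $v_j$ orthogonal to the gradient of $\ell_j$ at $z_j$. Hence $\ell_j$ increases by at most $C\|v_j\|^2\le C\|y-z_i\|^2/n^2$. Averaging proves (9). Since the cost is at least $\widehat Q(\theta)$, we obtain (10). ∎

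### A.2 Isolation

**Lemma A.4.** *Let $U\subset\mathbb R^k$ be a box and $\mathcal Y$ a nonempty compact metric space. Let $f:\mathcal Y\to\mathbb R$ and $s:\mathcal Y\to rU$ be continuous, where $r>0$, and let $t>0$. For all $u\in U$ outside a set of volume at most $krt\operatorname{vol}(U)$, every minimizer $y^*$ of $f-u^\top s$ satisfies*
$$f(y)-u^\top s(y)\ge f(y^*)-u^\top s(y^*)+\frac t2\|s(y)-s(y^*)\|^2\quad\text{for all }y\in\mathcal Y.\tag{11}$$

*Proof.* If (11) holds for one point $y^*$, then all minimizers have the same value of $s$, so it holds for each of them. The set $U_t$ of such $u$ is closed by compactness. We may assume that $rt<1$.

For $v\in(1-rt)U$, choose a minimizer $y_v$ of $f-\frac t2\|s\|^2-v^\top s$, and put $u_v=v+ts(y_v)$. Convexity of $U$ gives $u_v\in U$. The identity
$$f-u_v^\top s=\Big(f-\frac t2\|s\|^2-v^\top s\Big)+\frac t2\|s-s(y_v)\|^2-\frac t2\|s(y_v)\|^2$$
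shows that $u_v\in U_t$.

Adding the optimality inequalities for $y_v$ and $y_{\tilde v}$ gives $(v-\tilde v)^\top(s(y_v)-s(y_{\tilde v}))\ge0$. Therefore $\|u_v-u_{\tilde v}\|\ge\|v-\tilde v\|$. Thus $(1-rt)U$ is the image of a subset of $U_t$ under a 1-Lipschitz map, and
$$\operatorname{vol}(U_t)\ge(1-rt)^k\operatorname{vol}(U)\ge(1-krt)\operatorname{vol}(U).\qquad∎$$

### A.3 Completion of the Proof

Let $\kappa_i$ be the largest number in $[0,1]$ such that
$$V(\mathbf z)\ge\widehat Q_*+\frac{\kappa_i}{2n}\|z_i-\widehat z_i\|^2\quad\text{for every feasible }(\theta,\mathbf z).\tag{12}$$
It does not depend on the choice of global minimizer. Set $\kappa_i=1$ if (1) is infeasible.

Condition on all $w_j$ and on $x_j$ for $j\ne i$. The feasible set does not depend on $x_i$. Moreover, $nV(\mathbf z)=f(\mathbf z)-x_i^\top z_i+\|x_i\|^2/2$, where $f$ does not depend on $x_i$. Lemma A.4 with $U=\mathcal X$, $s=z_i$, and $r=1$ gives
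$$\Pr(\kappa_i<t)\le d_x\,\bar p\operatorname{vol}(\mathcal X)\,t,\qquad0<t\le1.\tag{13}$$
In particular, $\widehat{\mathbf z}$ is almost surely unique. Define
$$\mathcal S_n=\{i:\kappa_i<C_*/n\},$$
where $C_*\ge8C_1$ is a constant fixed in Appendix C.3. By (13), $\mathbb E|\mathcal S_n|\le C$. On $\mathcal E_n$, combining (9) and (12) gives
$$\ell_i(y;\widehat\theta,\widehat\lambda)-\ell_i(\widehat z_i;\widehat\theta,\widehat\lambda)\ge\Big(\frac{\kappa_i}2-\frac{C_1}n\Big)\|y-\widehat z_i\|^2.\tag{14}$$
The coefficient is positive for $i\notin\mathcal S_n$, which proves Theorem 4.1. ∎

Write $\kappa_{\min}=\min_i\kappa_i$. Inequality (13) also gives $\Pr(\kappa_{\min}<t)\le Cnt$ and $\mathbb E\min(1/\kappa_i,n^2)\le C\log n$. Consequently,
$$|\mathcal S_n|=O_p(1),\qquad\frac1{n\kappa_{\min}}=O_p(1),\qquad\frac1n\sum_i\frac1{\kappa_i}=O_p(\log n).\tag{15}$$

## Appendix B. Proof of Theorem 4.2

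We first restrict attention to parameters within $O_p(n^{-1/2})$ of $\theta_0$. We then apply Lemma A.4 to common shifts of groups of observations.

### B.1 The Population Dual

Let $L(\eta)=\mathbb E[\min_z\ell(z;\eta)]$, and let $\widehat L$ be its sample version. Under $\nu_0$, put $z^b=z+D(z)H(z,w,\theta_0)^\top b$. The contraction argument of Lemma A.1 applies with expectations in place of averages. It gives a relatively open neighborhood $N$ of $\theta_0$ such that, for $\theta\in N$ and $\|e\|\le c$,
$$\mathbb E[g(z^b,w,\theta)]=e\quad\text{for some }b\text{ with }\|b\|\le C(\|e\|+\|\theta-\theta_0\|).\tag{16}$$
Taking $e$ in the direction of $\lambda$ gives $L(\theta,\lambda)\le C-c\|\lambda\|$. The attainable pairs of cost and moment form a compact convex set, so the minimax theorem gives $Q(\theta)=\sup_\lambda L(\theta,\lambda)$. For $\theta\in N$, the supremum is therefore attained at some $\lambda(\theta)$ with $\|\lambda(\theta)\|\le C$.

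Put $\lambda_0=\lambda(\theta_0)$. Since $\mathbb E_{\nu_0}[\ell(z;\eta_0)]=Q_*=L(\eta_0)$, the variable $z$ minimizes $\ell(\cdot;\eta_0)$ almost surely. By Lemma A.4, applied conditionally on $w$, this minimizer is almost surely unique and $\ell$ grows quadratically away from it. Hence $\nu_0$ is unique. The first-order condition and Assumption 2 determine $\lambda_0$.

We now use Assumption 3. The first-order condition and Taylor's formula give, for $\|b\|\le c$,
$$\mathbb E[\ell(z^b;\theta,\lambda_0)]\le Q_*-\lambda_0^\top G(\theta-\theta_0)+C(\|b\|^2+\|\theta-\theta_0\|^2).\tag{17}$$
If $b$ solves (16) with $e=0$, the left side is at least $Q_*$. Since $\theta_0$ is interior, $G^\top\lambda_0=0$. We also have
$$\mathbb E[g(z^b,w,\theta)]=\mathbb E_{\nu_0}[HDH^\top]b+O(\|b\|^2+\|\theta-\theta_0\|).$$
Restrict $\lambda$ to a fixed ball containing every $\lambda(\theta)$ and every multiplier in Lemma A.3. Take $b$ to be a small fixed multiple of $\lambda-\lambda_0$. Then (17) and Young's inequality give
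$$L(\theta,\lambda)\le\mathbb E[\ell(z^b;\theta,\lambda)]\le Q_*+C\|\theta-\theta_0\|^2-c\|\lambda-\lambda_0\|^2.\tag{18}$$
Because $L(\theta,\lambda(\theta))\ge Q_*$, it follows that $\|\lambda(\theta)-\lambda_0\|\le C\|\theta-\theta_0\|$.

### B.2 Localization

Let $X_n(\eta)=(\widehat L-L)(\eta)-(\widehat L-L)(\eta_0)$. The function $\min_z\ell(z;\eta)$ is Lipschitz in $\eta$, uniformly in the observation. The maximal inequality for such classes gives $\mathbb E\sup_{\|\eta-\eta_0\|\le r}|X_n(\eta)|\le Cr/\sqrt n$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Markov's inequality on dyadic shells then shows that, for each fixed $\beta>0$,
$$|X_n(\eta)|\le\beta\|\eta-\eta_0\|^2+O_p(1/n)\quad\text{uniformly in }\eta.$$

After shrinking $N$, Lemmas A.1 and A.2 give $\widehat Q(\theta)\le Q_*+\gamma$ on $\mathcal E_n$ for all $\theta\in N$. Let $\lambda$ be the multiplier of any allocation attaining $\widehat Q(\theta)$. Weak duality and (10) give
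$$\widehat L(\theta,\lambda(\theta))\le\widehat Q(\theta)\le\widehat L(\theta,\lambda)+C/n.$$
Taking $\beta$ small and using Assumption 3.1 and (18), we obtain, uniformly on $N$,
$$c\|\theta-\theta_0\|^2-O_p(1/n)\le\widehat Q(\theta)-\widehat L(\eta_0)\le C\|\theta-\theta_0\|^2-c\|\lambda-\lambda_0\|^2+O_p(1/n).\tag{19}$$

Weak limits of empirical laws of feasible pairs are feasible in the population. Hence $\inf_{\theta\notin N}\widehat Q(\theta)\ge Q_*+c$ with probability approaching one. By (19), $\widehat Q_*\le\widehat Q(\theta_0)\le\widehat L(\eta_0)+O_p(1/n)$, and $\widehat L(\eta_0)\to_pQ_*$. Therefore
$$\widehat Q(\theta)-\widehat Q_*\ge c\|\theta-\theta_0\|^2-O_p(1/n)\quad\text{uniformly on }\Theta.\tag{20}$$
The same compactness argument and uniqueness of $\nu_0$ show that the empirical law of $(\widehat z_i,x_i,w_i)$ converges weakly to $\nu_0$ in probability.

Fix $\tau\in(0,1)$. The remaining statements hold for large $n$ outside events of total probability at most $C\tau$, and $C_\tau$ denotes constants that may depend on $\tau$. Choose $r_\tau$ large, and call $\theta$ *local* if $\|\theta-\theta_0\|\le r_\tau/\sqrt n$. By (20), $\widehat\theta$ is local, and (4) holds with a positive constant in place of $\rho_n$ for every $\theta$ that is not local.

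It remains to treat local $\theta$. Let $\mathbf z$ attain $\widehat Q(\theta)$, with multiplier $\lambda$, and write
$$\eta=(\theta,\lambda),\qquad a=\eta-\widehat\eta,\qquad\Delta_i=z_i-\widehat z_i,\qquad\Xi=\widehat Q(\theta)-\widehat Q_*,$$
where $\widehat\eta=(\widehat\theta,\widehat\lambda)$. All bounds below are uniform in $(\theta,\mathbf z)$. By (19), both $\eta$ and $\widehat\eta$ lie within $C_\tau/\sqrt n$ of $\eta_0$. Hence
$$\sup_{\mathcal X\times\mathcal W}\|\partial_z\psi_\eta-\partial_z\psi_{\widehat\eta}-\Gamma a\|\le C_\tau\|a\|/\sqrt n.\tag{21}$$

### B.3 Isolation of Group Means

Define the seminorm $|a|_*=\sup_{\mathcal X\times\mathcal W}\|\Gamma a\|$. We prove that
$$|a|_*\le C_\tau\big(\sqrt\Xi+\|a\|/\sqrt n\big).\tag{22}$$

*Step 1: choice of groups.* Call $(x,w)\in\operatorname{int}\mathcal X\times\mathcal W$ *good* if $p(x\mid w)>0$ and $\ell(\cdot;\eta_0)$ grows quadratically away from an interior minimizer. Almost every point with an interior minimizer is good. By Assumption 3.3 and finite dimensionality, there are good points $(x^j,w^j)$, $j=1,\dots,k$, with minimizers $z^j$, such that
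$$|a|_*\le C\max_j\|P_j^{-1}\Gamma(z^j,w^j)a\|\quad\text{for every vector }a.\tag{23}$$
Here $P_j\succ0$ is the Hessian of $\ell$ at $z^j$.

The Hessian remains positive definite near $z^j$ under small changes of $(x,w,\eta)$, and the positive gap away from $z^j$ persists. Thus, for $(x,w)$ in a product neighborhood $O_j$ of $(x^j,w^j)$ and $\eta$ near $\eta_0$, the function $\ell$ has a unique minimizer $T(x,w,\eta)$. This minimizer is interior, continuous in its arguments, and Lipschitz in $(x,\eta)$, with a uniform quadratic growth constant. By (10), every observation in $O_j$ therefore satisfies $z_i=T(x_i,w_i,\eta)$ and $\widehat z_i=T(x_i,w_i,\widehat\eta)$ for large $n$.

Subtracting the two first-order conditions and using (21) gives
$$\|\Delta_i-\bar P_i^{-1}\Gamma(\widehat z_i,w_i)a\|\le C_\tau\|a\|/\sqrt n,$$
where $\bar P_i$ is the Hessian of $\ell_i(\cdot;\eta)$ averaged over the segment from $\widehat z_i$ to $z_i$. Every matrix $\Gamma(z,w)$ vanishes on the null space of $|\cdot|_*$. For small $O_j$, chosen independently of $\tau$, the vectors $\bar P_i^{-1}\Gamma(\widehat z_i,w_i)a$ and $P_j^{-1}\Gamma(z^j,w^j)a$ therefore differ by an arbitrarily small multiple of $|a|_*$. Let $\bar\Delta_j$ be the mean of $\Delta_i$ over any nonempty set $I_j$ of observations in $O_j$. Then (23) gives
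$$|a|_*\le C\max_j\|\bar\Delta_j\|+C_\tau\|a\|/\sqrt n.\tag{24}$$

*Step 2: a random shift.* By lower semicontinuity, we may assume that $p\ge c$ on each $O_j$. Write the law of $(x,w)$ as a mixture of a remainder and $k$ components with positive weights, as follows. In component $j$, the variable $w$ has its marginal law conditioned on the $w$-factor of $O_j$. Independently, $x$ has a density whose square root is smooth and compactly supported in the $x$-factor. Label each observation by its component, and let $I_j$ be the set with label $j$. Then $|I_j|\ge cn$ with probability approaching one.

Let $u=(u_1,\dots,u_k)$ be uniform on $U=[-\tau,\tau]^{kd_x}$ and independent of the labeled sample. Shift $x_i$ by $u_j/\sqrt n$ for $i\in I_j$. Given $u$, the squared Hellinger distance between one shifted and one unshifted labeled observation is at most $C\tau^2/n$. The two labeled samples are therefore within $C\tau$ in total variation. In particular, the preceding conclusions also hold for the shifted sample.

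*Step 3: isolation.* Condition on the unshifted labeled sample. Up to a term that does not depend on $\mathbf z$, the total cost $nV$ for the shifted sample is
$$\frac12\sum_i\|z_i-x_i\|^2-u^\top s(\mathbf z),\qquad s_j(\mathbf z)=\frac1{\sqrt n}\sum_{i\in I_j}\big(z_i-T(x_i,w_i,\eta_0)\big).$$
Because $T$ is Lipschitz, there is a constant $s_\tau$ such that $\|s(\mathbf z)\|_\infty\le s_\tau$ for every optimal allocation of the shifted sample at a local $\theta$. This includes its global minimizer.

Apply Lemma A.4 to the compact set of feasible pairs with $\|s\|_\infty\le s_\tau$, which does not depend on $u$. Take $r=s_\tau/\tau$ and $t=\tau/(kd_xr)$. Outside an event of probability $\tau$, the shifted sample satisfies
$$n\Xi\ge\frac t2\|s(\mathbf z)-s(\widehat{\mathbf z})\|^2\ge c\,t\,n\max_j\|\bar\Delta_j\|^2.$$
The resulting bound $\max_j\|\bar\Delta_j\|\le C_\tau\sqrt\Xi$ is a statement about the labeled shifted sample alone. It therefore transfers to the original sample with a loss of $C\tau$ in probability. Together with (24), it proves (22).

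### B.4 Completion of the Proof

Add (10) at $y=\widehat z_i$ and (14) at $y=z_i$. By (21) and (22),
$$\Big(\frac{\kappa_i}2-\frac{2C_1}n\Big)\|\Delta_i\|^2\le(\psi_\eta-\psi_{\widehat\eta})(z_i,w_i)-(\psi_\eta-\psi_{\widehat\eta})(\widehat z_i,w_i)\le C_\tau\Big(\sqrt\Xi+\frac{\|a\|}{\sqrt n}\Big)\|\Delta_i\|.$$
For $i\notin\mathcal S_n$, the coefficient on the left is at least $\kappa_i/4$. For $i\in\mathcal S_n$, inequality (12) gives $\|\Delta_i\|/n\le(2\Xi/(n\kappa_{\min}))^{1/2}$. Summing and using (15), we obtain
$$\widehat{\mathbb E}\|\Delta\|\le C_\tau\log n\,\big(\sqrt\Xi+\|a\|/\sqrt n\big).\tag{25}$$

Both pairs are feasible, so $\|\bar g(\widehat{\mathbf z},\theta)-\bar g(\widehat{\mathbf z},\widehat\theta)\|\le C\,\widehat{\mathbb E}\|\Delta\|$. By the convergence to $\nu_0$, the vector on the left is $(G+o_p(1))a_\theta$. Assumption 3.3 implies that $|a|_*+\|Ga_\theta\|$ is a norm. Hence (22) and (25) give
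$$\|a\|\le C_\tau\log n\,\sqrt\Xi+\big(C_\tau n^{-1/2}\log n+o_p(1)\big)\|a\|.$$
Absorbing the last term yields $\|\theta-\widehat\theta\|^2\le C_\tau(\log n)^2\,\Xi$. Since $\tau$ is arbitrary, Theorem 4.2 follows. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 The Cost of a Trial

The next lemma combines primal recovery from the ellipsoid method (Nemirovski, Onn, and Rothblum, 2010) with the constructive proof of the Shapley–Folkman lemma.

**Lemma C.1.** *A trial of width $h\le1/K$ can be run in $O(n\log(K/h))$ elementary steps, with one-observation minimizations of accuracy $ch^4$.*

*Proof.* Put $\delta=ch^4$. At a point $\lambda^t$ of the cube in (5), $n$ minimizations give an allocation $\mathbf z^t\in B$. The affine function $a_t(\lambda)=V(\mathbf z^t)-\lambda^\top\bar g(\mathbf z^t,\theta)$ has bounded slope and satisfies $a_t(\lambda^t)\le R(\theta,B)+\delta$.

Run the ellipsoid method with the cuts $a_t(\lambda)\ge a_t(\lambda^t)$, using a face of the cube whenever the center is outside it. After $O(\log(K/\delta))$ steps, the ellipsoid has smaller volume than the part of the cube within $\delta$ of any point of the cube. Every $\lambda$ in the cube is then within $\delta$ of a point removed by some $a_t$. Thus
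$$\max_{\|\lambda\|_\infty\le K}\min_ta_t(\lambda)\le R(\theta,B)+C\delta\le R(\theta,B)+h^4.$$
If a slope vanishes, this inequality already holds and we stop. By linear programming duality, a mixture of at most $d_g+2$ of the $\mathbf z^t$ has $F\le R(\theta,B)+h^4$. This program has fixed dimension and is solvable in linear time (Megiddo, 1984).

While $d_g+2$ of the measures $\pi_i$ are not point masses, select two atoms in each of them. The corresponding differences of cost and moment are $d_g+2$ vectors in $\mathbb R^{d_g+1}$, so they are linearly dependent. Shift weight along the dependence until an atom disappears. This preserves $V$ and $\bar g$. The process ends after $O(n)$ shifts, each of constant cost. ∎

Suppose that $g$ is a polynomial. By the Tarski–Seidenberg theorem, the statement that some point of a box has $\ell_i\le v$ is a fixed Boolean combination of polynomial inequalities in $(x_i,w_i,\theta,\lambda,v)$ and the endpoints of the box. Bisection on $v$, and then on the box, performs a one-observation minimization in $O(\log(K/h))$ operations.

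### C.2 Two Comparisons with the Original Problem

In this subsection, we work on $\mathcal E_n$. We assume that $K$ exceeds a large constant, $h\le1/K$, $|S|+1\le\alpha n$, and $B_i=\mathcal X$ for $i\notin S$.

**Lemma C.2.** *Suppose that $R(\theta,B)\le Q_*+\gamma/2$. Let $\mathbf z$ be a rounding of a trial at $(\theta,B)$ with spread $\sigma$, and let $j$ be any index. Then some $\mathbf z^+\in B$ is feasible at $\theta$ and satisfies $z_j^+=z_j$,*
$$\max_i\|z_i^+-z_i\|\le C(h+\sigma/n),\qquad V(\mathbf z^+)\le R(\theta,B)+C(h^2+\sigma^2/n^2).$$

*Proof.* Write $R=R(\theta,B)$, and let $(\pi^*,\lambda^*)$ be a saddle point in (5). Since $V(\pi^*)\le R$ and $\|\bar g(\pi^*,\theta)\|\le R/K\le\gamma$, implication (8) applies to $\pi^*$. For $i\notin S$, the measure $\pi_i^*$ is concentrated on minimizers of $\ell_i(\cdot;\theta,\lambda^*)$ over $\mathcal X$, and these satisfy (2). Multiplying by $H_i$, integrating, and averaging over $i\notin S$ gives $\|\lambda^*\|\le C$. This bound does not depend on $K$, so we may assume that $K\ge\|\lambda^*\|_\infty+1$.

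Let $e_i(z)=\ell_i(z;\theta,\lambda^*)-\min_{B_i}\ell_i(\cdot;\theta,\lambda^*)$, which is nonnegative on $B_i$. The mixed allocation $\pi$ of the trial satisfies
$$h^4\ge F-R\ge\frac1n\sum_i\int e_i\,d\pi_i+\|\bar g(\pi,\theta)\|_1.$$
Heavy atoms have weight at least $h^2$, so $n^{-1}\sum_ie_i(z_i)\le h^2$. Passing from $\pi$ to $\mathbf z$ changes $V$ and $\bar g$ by at most $C(\sigma+h^2)/n$. Hence (8) applies to $\mathbf z$, and $\|\bar g(\mathbf z,\theta)\|\le C(h+\sigma/n)\le\alpha$.

Apply Lemma A.1 with $J=S\cup\{j\}$ and $\vartheta=\theta$, and put $\mathbf z^+=\mathbf z+\mathbf v$. For $i\notin J$, both points $z_i\pm v_i$ lie in $B_i=\mathcal X$. Therefore
$$e_i(z_i+v_i)\le e_i(z_i+v_i)+e_i(z_i-v_i)\le2e_i(z_i)+C\|v_i\|^2.$$
The claim follows from $V(\mathbf z^+)=R+n^{-1}\sum_ie_i(z_i^+)$. ∎

**Lemma C.3.** *If a cell $A\times B$ of width $h$ contains $(\widehat\theta,\widehat{\mathbf z})$, then some vertex $\theta$ of $A$ satisfies $R(\theta,B)\le\widehat Q_*+Ch^2$.*

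*Proof.* The affine function $\theta\mapsto-\widehat\lambda^\top\partial_{\theta^\top}\bar g(\widehat{\mathbf z},\widehat\theta)(\theta-\widehat\theta)$ vanishes at $\widehat\theta$, so it is nonpositive at some vertex $\theta$. Apply Lemma A.1 to $(\widehat\theta,\widehat{\mathbf z})$ with $J=S$ and $\vartheta=\theta$. The resulting allocation lies in $B$, is feasible at $\theta$, and has $\|v_i\|\le Ch$.

Expand its cost $n^{-1}\sum_i\ell_i(\widehat z_i+v_i;\theta,\widehat\lambda)$ around $(\widehat\theta,\widehat{\mathbf z})$. The linear terms in $v_i$ vanish by (2), the linear term in $\theta$ is nonpositive, and the remainder is $O(h^2)$. ∎

### C.3 Correctness and Running Time

Set $\rho_n=1$ if $d_\theta=0$. We work on the event on which $\mathcal E_n$ and (4) hold, $|\mathcal S_n|+1\le\alpha n$, and $\min(\kappa_{\min},\rho_n)\ge n^{-2}$. Its probability approaches one, and it does not depend on $K$ or $\varepsilon$. On this event, the global minimizer is unique.

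*The invariant.* We show by induction that, whenever Step 2 begins, $S\subset\mathcal S_n$ and some listed cell contains $(\widehat\theta,\widehat{\mathbf z})$. The second property always holds after Step 1. By Lemma C.3, that cell has a trial with value at most $\widehat Q_*+C_2h^2$. Hence
$$F_{\min}\le\widehat Q_*+C_2h^2.\tag{26}$$
Every kept trial has $R\le F\le\widehat Q_*+(C_2+K)/K^2\le Q_*+\gamma/2$ when $K_0$ is large. Lemma C.2 therefore applies to it.

Suppose that a kept trial satisfies (6), with spread attained at $j$. Some heavy atom of $\pi_j$ is at distance at least $\sigma/2$ from $\widehat z_j$. Choose a rounding that uses this atom. Then (12), Lemma C.2, (26), and (6) give
$$\frac{\kappa_j\sigma^2}{8n}\le F-F_{\min}+C(h^2+\sigma^2/n^2)\le C_3\frac{\sigma^2}{n^2}.$$
The constant $C_3$ depends on neither $K$ nor $C_*$. Fix $C_*>8\max(C_1,C_3)$. Then $j\in\mathcal S_n$, so the restart preserves the invariant.

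Suppose instead that no kept trial satisfies (6). A trial with value $F_{\min}$ then has $\sigma\le nh$, and Lemma C.2 gives $\widehat Q_*\le F_{\min}+C_4h^2$. If $K_0\ge C_2+C_4$, the cell containing the minimizer has a kept trial. One of its subcells contains the minimizer. This proves the invariant and part 2.

*Accuracy.* At termination, Lemma C.2 and (26) give a feasible pair $(\theta,\mathbf z^+)$ with cost at most $\widehat Q_*+Ch^2$ and $\max_i\|z_i^+-z_i\|\le Ch$. By (4) and (12),
$$\|\theta-\widehat\theta\|\le Ch/\sqrt{\rho_n},\qquad\max_i\|z_i-\widehat z_i\|\le Ch\sqrt{n/\kappa_{\min}}.$$
Since $h\le\varepsilon/n^2$, both bounds are at most $C\varepsilon/\sqrt n\le\varepsilon$. This proves part 1.

*The number of cells.* When Step 4 is reached, every kept trial has $\sigma^2/n^2\le(K+1)h^2$. By Lemma C.2, its cell contains a feasible pair $(\theta,\mathbf z^+)$ with cost at most $\widehat Q_*+CKh^2$. Put $\Lambda_n=1+1/(n\kappa_{\min})$. Then (4) and (12) give
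$$\|\theta-\widehat\theta\|\le h\sqrt{CK/\rho_n},\qquad\|z_i^+-\widehat z_i\|\le nh\sqrt{CK\Lambda_n}.$$
In dimension $d$, a ball of radius $rt$ with $r\ge1$ meets at most $(Cr)^d$ boxes of the partition $\mathcal P(t)$. Each box has at most $2^d$ children. Every list therefore contains at most
$$\rho_n^{-d_\theta/2}(CK\Lambda_n)^{d_\theta+d_x|\mathcal S_n|}$$
cells. The list in Step 1 satisfies the same bound, because it has at most $(CK)^{d_\theta+d_x|S|}$ cells.

There are at most $|\mathcal S_n|+1$ passes, each with $O(\log(n/\varepsilon))$ widths, and each cell requires $2^{d_\theta}$ trials. By Lemma C.1, a trial costs $O(n\log(Kn/\varepsilon))$ steps. Theorem 4.2 gives $\rho_n^{-d_\theta/2}=O_p((\log n)^{d_\theta})$, and (15) gives $\Lambda_n=O_p(1)$ and $|\mathcal S_n|=O_p(1)$. Since $Z\le K^{\log_2Z}$ for $Z\ge1$ and $K\ge2$, all remaining factors are bounded by $K^{Y_n}$, with $Y_n=O_p(1)$ not depending on $K$ or $\varepsilon$. This proves (7). The statement for polynomial $g$ follows from Appendix C.1. ∎
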